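# Rounding a nearest Ω-stable matrix costs half of the digits in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding the entries of a stable matrix may destroy its stability. We determine how far away the nearest exactly stable floating-point matrix can be. For real Hurwitz or Schur stable matrices of fixed size $n\ge3$, in a sufficiently large fixed ball, the worst-case distance is $u^{1/2+o(1)}$ as the unit roundoff $u$ tends to zero. The same holds for real matrices with real eigenvalues when $n\ge4$. For $n\ge3$ we deduce that no algorithm for the nearest Hurwitz or Schur stable matrix can both return an exactly stable floating-point matrix and be backward stable, even in the mixed sense. A smaller power loss occurs for almost every input in an open set. The upper bound replaces the exponent $1/n$ of eigenvalue perturbation theory by $1/2-o(1)$. It rests on an approximation theorem for flags of subspaces.

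## 1 Introduction

For a non-empty closed set $\Omega\subseteq\mathbb C$, let $S(\Omega,n)$ be the set of real $n\times n$ matrices with spectrum in $\Omega$. Its elements are called *$\Omega$-stable*. Let
$$\mathbb M_p=\{m2^e: m,e\in\mathbb Z,\ |m|<2^p\},\qquad u=2^{-p},$$
be the floating-point numbers with $p$ binary digits and their unit roundoff. A *machine matrix* is a matrix with entries in $\mathbb M_p$. Given $B\in S(\Omega,n)$, we study
$$r_p(B)=\inf\{\|B-X\|: X\in S(\Omega,n)\cap\mathbb M_p^{n\times n}\}.$$
Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for Euclidean length. The main examples are:

- Hurwitz stability, $\Omega_H=\{z:\Re z\le0\}$;
- Schur stability, $\Omega_S=\{z:|z|\le1\}$;
- real eigenvalues, $\Omega=\mathbb R$.

The question comes from the algorithm of Noferini and Poloni [13] for the $\Omega$-stable matrix $B$ nearest to a given $A$; see also the survey [14]. That algorithm returns a factorization $B=QTQ^\top$, and its authors count backward stability and this certificate of stability among its advantages. They also observe that minimizers often have eigenvalues of high multiplicity. In the example of [13, Section 7.2], a quadruple zero eigenvalue is recomputed from the entries of $B$ with real parts near $\pm6.5\cdot10^{-5}$.

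One may hope to improve the method so that the stored matrix itself is stable, with no loss of accuracy. The smallest mixed forward–backward error of such an output is
$$e_p(A)=\inf\{\|A-A'\|+r_p(B'):\ B'\text{ is an $\Omega$-stable matrix nearest to }A'\}.$$
Backward stability would require $e_p(A)=O(u)$ for machine inputs in bounded sets.

We know of no earlier determination of the order of $r_p$ or $e_p$. The closest work is the following.

- A perturbation of size $u$ moves eigenvalues by $O(u^{1/n})$ [5]. Shifting or scaling before rounding therefore gives $r_p(B)=O(u^{1/n})$ for $\Omega_H$ and $\Omega_S$.
- Loss of stability under rounding is well known in control; a recent example is in [9]. Skaf and Boyd [16] truncate coefficients while maintaining a Lyapunov certificate, using slack in the performance requirements.
- Integer matrices with a prescribed characteristic polynomial have been counted asymptotically [6, 12], and Schmidt [15] studied the approximation of real subspaces by rational ones. We need a uniform covering statement for whole flags and the matrices that preserve them.

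Our results use two hypotheses, both satisfied by $\Omega_H$ and $\Omega_S$.

**(L)** $\Omega$ is closed and convex, and $\Omega\cap\mathbb R$ is neither empty nor all of $\mathbb R$.

**(U)** $\Omega$ is closed and convex, and $\Omega\cap\mathbb R$ has more than one point.

We prove the following statements for all sufficiently large $p$.

1. Under (L) with $n\ge3$, there are bounded families of stable matrices $B$ and machine inputs $A$ with $r_p(B)\ge c\sqrt u$ and $e_p(A)\ge c\sqrt u$. The bound on $r_p$ also holds for $\Omega=\mathbb R$ and $n\ge4$ (Theorem 3.2).
2. Under (L) with $n\ge3$, almost every $A$ in a certain open set has $e_p(A)\ge u^\alpha$ for each $\alpha>1-1/n^2$. The threshold on $p$ depends on $A$ and $\alpha$ (Theorem 4.2).
3. Under (U), for fixed $n$, we have $r_p(B)\le u^{1/2-o(1)}$ uniformly on bounded sets of stable matrices (Theorem 6.2).
4. Under (U), on such bounded sets, $r_p(B)\le Cn^3u^{1/13}$ whenever $n^3u^{1/13}$ is small, with constants independent of $n$ (Proposition 6.4).

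Section 2 describes the stable matrices near a Jordan block. Sections 3 and 4 contain the lower bounds. Section 5 proves the approximation theorem for flags, which is the main technical step, and Section 6 derives the upper bounds. Section 7 lists what remains open.

## 2 Stable matrices near a Jordan block

Let $J$ be the $n\times n$ nilpotent Jordan block, with ones on the superdiagonal. Let $\mathcal N$ be the real analytic manifold of real matrices similar to $J$.

Suppose that (L) holds. Replacing $\Omega$ by $-\Omega$ if necessary, we assume that $\omega=\max(\Omega\cap\mathbb R)$ exists. If $\lambda$ is an eigenvalue of a matrix in $S(\Omega,n)$, then so is $\bar\lambda$, and hence $\Re\lambda\in\Omega$. Therefore
$$\omega I+\mathcal N\ \subseteq\ S(\Omega,n)\ \subseteq\ \omega I+S(\Omega_H,n).\tag{1}$$

The first lemma is an elementary form of the restrictions on stable perturbations studied by Burke and Overton [3]. Write $t_j=t_j(X)=\operatorname{tr}X^j$.

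**Lemma 2.1.** *Let $M$ be real and nilpotent, and let $X=M+E$ with $\|E\|=\varepsilon\le1$.*

1. *If $X\in S(\Omega_H,n)$ has eigenvalues $\lambda_i$, then*
$$t_1\le0,\qquad t_2\le t_1^2,\qquad \sum_i|\lambda_i|^2\le2t_1^2-t_2,\tag{2}$$
*and $|\operatorname{tr}(M^2E)|\le C\varepsilon^2$. The inequalities (2) hold for every Hurwitz stable matrix.*
2. *If $X\in S(\mathbb R,n)$, then $|\operatorname{tr}(M^3E)|\le C\varepsilon^2$.*

*The constant $C$ depends only on $n$ and a bound for $\|M\|$.*

*Proof.* Since $\operatorname{tr}M^j=0$, we have $t_j=j\operatorname{tr}(M^{j-1}E)+O(\varepsilon^2)$. In particular $t_1,t_2=O(\varepsilon)$.

In the first case, write $\lambda_i=x_i+\mathrm iy_i$. Then $\sum|x_i|=-t_1$ and $t_2=\sum(x_i^2-y_i^2)$, which gives (2). Moreover,
$$|t_3|=\Big|\sum x_i(x_i^2-3y_i^2)\Big|\le3|t_1|\sum|\lambda_i|^2=O(\varepsilon^2).$$
In the second case, $0\le t_4\le t_2^2=O(\varepsilon^2)$. ∎

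Next we show that a full Jordan block is the minimizer for an open set of inputs. For $n=2$ this phenomenon appears in [13, Example 5.6]. The persistence of optimal Jordan structures in eigenvalue optimization was studied in [2].

**Proposition 2.2.** *Assume (L) and $n\ge2$. There is an open ball $\mathcal U\subset\mathbb R^{n\times n}$ such that every $A\in\mathcal U$ has a unique nearest $\Omega$-stable matrix $\omega I+\mu(A)$, where $\mu:\mathcal U\to\mathcal N$ is a smooth Lipschitz submersion.*

*Proof.* By (1), it suffices to treat $\Omega=\Omega_H$ and $\omega=0$. Put $s=1/(2n+2)$, and define $a(N)=N+s(I+N^\top)$ for $N\in\mathcal N$. If $X=N+E$ is stable, then (2) gives $\operatorname{tr}E\le0$ and
$$2\operatorname{tr}(NE)=\operatorname{tr}X^2-\operatorname{tr}E^2\le(n+1)\|E\|^2.$$
Hence
$$\|a(N)-X\|^2-\|a(N)-N\|^2=\|E\|^2-2s\operatorname{tr}E-2s\operatorname{tr}(NE)\ge\tfrac12\|E\|^2.\tag{3}$$
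So $N$ is the unique minimizer for $a(N)$. By compactness, all minimizers for $A$ tend to $J$ as $A\to a(J)$.

The gradients $j(J^{j-1})^\top$ of $t_1,\dots,t_n$ at $J$ are independent. Complete $t=(t_1,\dots,t_n)$ to local coordinates $(t,y)$ near $J$. In these coordinates $\mathcal N$ is given by $t=0$.

Let $f_A(X)=\|A-X\|^2$. The differential of $f_{a(J)}$ at $J$ is $-s(2\,dt_1+dt_2)$. Thus, as $(A,X)\to(a(J),J)$,
$$f_A(t,y)-f_A(0,y)=-s(2t_1+t_2)+o(|t|).$$
For stable $X$ near $J$, (2) gives $-(2t_1+t_2)\ge|t_1|+|t_2|$. It also gives
$$|t_j|\le(2t_1^2-t_2)^{j/2}=o(|t_1|+|t_2|)\qquad(j\ge3).$$
Consequently every minimizer has $t=0$ when $A$ is close to $a(J)$.

By (3), the Hessian of $y\mapsto f_{a(J)}(0,y)$ at $J$ is positive definite. The implicit function theorem shows that the minimizer $\mu(A)$ is unique and smooth in $A$. The identity $\mu(a(N))=N$ shows that $d\mu$ is onto at $a(J)$. A small ball around $a(J)$ has all the required properties. ∎

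Let $\mathcal U_0$ be the ball with the same centre as $\mathcal U$ and half its radius. For some $c>0$,
$$e_p(A)\ge c\min\{1,\ r_p(\omega I+\mu(A))\}\qquad(A\in\mathcal U_0).\tag{4}$$
Indeed, $\|A-A'\|$ is bounded below if $A'\notin\mathcal U$. If $A'\in\mathcal U$, we use that $\mu$ is Lipschitz and that $r_p$ is 1-Lipschitz.

## 3 Lower bounds: the worst case

Machine numbers of modulus at least $2^{-a}$, with $a\in\mathbb Z$, are integer multiples of $2^{-a}u$. So the machine matrices near a matrix with no zero entries lie on a grid. We adapt the classical observation that grid points near a curved hypersurface leave gaps next to a rational tangent hyperplane.

**Lemma 3.1.** *Assume either (L) and $n\ge3$, or $\Omega=\mathbb R$, $\omega=0$ and $n\ge4$. Let $\mathcal V$ be a non-empty open subset of $\mathcal N$. There is $c>0$ such that, for every large $p$, some $M\in\mathcal V$ satisfies $r_p(\omega I+M)\ge c\sqrt u$.*

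*Proof.* Put $k=3$ in the first case and $k=4$ in the second. Each entry of $PJP^{-1}$ is a non-constant rational function of $P$. We can therefore choose a rational $P$ such that $N=PJP^{-1}\in\mathcal V$ and $\omega I+N$ has no zero entry.

The linear form $\varphi(X)=\operatorname{tr}(N^{k-1}X)$ has rational coefficients. Hence there is $c_0>0$, independent of $p$, such that $\varphi(X)\in2c_0u\,\mathbb Z$ for all machine matrices in a fixed neighbourhood of $\omega I+N$. Set $t=\sqrt{c_0u}$.

Let $K$ have ones in positions $(2,1)$ and $(k,1)$ and zeros elsewhere. Then $K^2=0$, $KJK=K$ and $\operatorname{tr}(J^{k-1}K)=1$. Define
$$M=P(I+tK)J(I-tK)P^{-1}=N+tP(KJ-JK)P^{-1}-t^2PKP^{-1}.$$
For large $p$ we have $M\in\mathcal V$. Also $\|M-N\|=O(t)$ and $\varphi(\omega I+M)=-t^2$.

Suppose that $X=\omega I+M+E$ is a stable machine matrix with $\|E\|=\varepsilon\le t$. Since $\varphi(X)\in2t^2\mathbb Z$, we have $|\varphi(E)|\ge t^2$. On the other hand, Lemma 2.1, with (1) in the first case, gives
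$$|\varphi(E)|\le|\operatorname{tr}(M^{k-1}E)|+\|N^{k-1}-M^{k-1}\|\,\varepsilon\le C(\varepsilon^2+t\varepsilon)\le2Ct\varepsilon.$$
Hence $\varepsilon\ge t/(2C)$. ∎

**Theorem 3.2.**

1. *Assume (L) and $n\ge3$, or $\Omega=\mathbb R$ and $n\ge4$. There are $c,\rho>0$ such that, for every large $p$, some $B\in S(\Omega,n)$ with $\|B\|\le\rho$ has $r_p(B)\ge c\sqrt u$.*
2. *Assume (L) and $n\ge3$. There is $c>0$ such that, for every large $p$, some machine matrix $A\in\mathcal U_0$ has $e_p(A)\ge c\sqrt u$.*

*Proof.* For the first part, apply Lemma 3.1 to a bounded $\mathcal V$.

For the second, take an open ball $\mathcal U_1$ whose closure lies in $\mathcal U_0$. The set $\mathcal V=\mu(\mathcal U_1)$ is open, because $\mu$ is a submersion. Lemma 3.1 and (4) give $A\in\mathcal U_1$ with $e_p(A)\ge c\sqrt u$. Since $e_p$ is 1-Lipschitz, rounding $A$ changes $e_p(A)$ by $O(u)$. ∎

**Remark 3.3.** For $\Omega_H$, the restriction $n\ge3$ is necessary. By [13, Lemma 5.1], a stable $2\times2$ matrix is orthogonally similar to $\left[\begin{smallmatrix}a&\beta\\ \gamma&a\end{smallmatrix}\right]$ with $a\le0$ and $\beta\gamma\le a^2$, and we may arrange $\beta\ge|\gamma|$. Subtract $4\varepsilon$ from $a$ and from $\gamma$. The result has trace at most $-8\varepsilon$, determinant at least $\varepsilon(8|a|+4\beta+16\varepsilon)$, and norm at most $2|a|+2\beta+12\varepsilon$. It therefore remains stable under all perturbations of norm at most $\varepsilon$. Thus $r_p(B)=O(u)$ on bounded sets.

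## 4 Lower bounds: almost every input

The examples of Section 3 lie close to rational points. To show that a loss also occurs on a set of positive measure, we use a theorem of Kleinbock and Margulis [10], in the following form.

> Let $f_1,\dots,f_\nu$ be real analytic on a connected open subset of $\mathbb R^d$, with $1,f_1,\dots,f_\nu$ linearly independent over $\mathbb R$. For almost every $x$ and every $\tau>\nu$ there is $c>0$ such that $|q_0+\sum_i q_if_i(x)|\ge c|q|^{-\tau}$ for all non-zero $q\in\mathbb Z^{\nu+1}$.

**Lemma 4.1.** *Let $n\ge3$. Almost every $M\in\mathcal N$ has no zero entry and has the following property. For each $\tau>n^2-2$ there is $c>0$ such that*
$$|\operatorname{tr}(M^2D)|\ge c\|D\|^{-\tau}\quad\text{for all }D\in\mathbb Z^{n\times n}\setminus\mathbb ZI.\tag{5}$$

*Proof.* Let $j\in\{1,2\}$, and let $M$ range over a connected component of $\mathcal N$. The matrices $M^j$ span a non-zero subspace of $\mathfrak{sl}_n(\mathbb R)$ that is invariant under conjugation by $SL_n(\mathbb R)$. This Lie algebra is simple, so the span is all of it.

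By analyticity, the case $j=1$ shows that the entries of $M$ vanish only on a null set. The case $j=2$ shows that the entries $g_0,\dots,g_{n^2-2}$ of $M^2$, with the last diagonal entry omitted, are linearly independent on every non-empty open subset of $\mathcal N$.

For $D$ as in (5), we have $\operatorname{tr}(M^2D)=\sum q_ig_i$ with $q$ a non-zero integer vector and $|q|=O(\|D\|)$. Apply the quoted theorem to $f_i=g_i/g_0$, on charts where $g_0\ne0$. ∎

**Theorem 4.2.** *Assume (L) and $n\ge3$. For almost every $A\in\mathcal U_0$ and every $\alpha>1-1/n^2$, we have $e_p(A)\ge u^\alpha$ for all $p\ge p_0(A,\alpha)$.*

*Proof.* Fix $\alpha>1-1/n^2$. We show that almost every $M\in\mathcal N$ satisfies $r_p(\omega I+M)\ge u^\alpha$ for all large $p$. The theorem then follows from (4), on letting $\alpha$ run through a sequence decreasing to $1-1/n^2$, because preimages of null sets under submersions are null.

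The set $\mathcal N$ is a cone, and the conclusion of Lemma 4.1 is invariant under scaling. By Fubini's theorem we may fix $M$ as in that lemma, with $\|M\|=1$, and consider $sM$ for $s>0$. We may also restrict $s$ to a compact interval on which no entry of $\omega I+sM$ vanishes. All machine matrices near this segment lie in $\delta\mathbb Z^{n\times n}$, where $\delta=2^{-a}u$ with $a$ fixed.

Put $\varepsilon=u^\alpha$, and choose $\tau>n^2-2$ with $\alpha>(\tau+1)/(\tau+2)$. Let $Z_p$ be the set of $s$ in the interval with $r_p(\omega I+sM)<\varepsilon$.

Suppose that $s,s'\in Z_p$ and $|s-s'|>2\varepsilon$. Let $X,X'$ be corresponding stable machine matrices, and put $D=(X-X')/\delta$. This integer matrix is not scalar, because $M$ is orthogonal to $I$. Also $\|D\|\le2|s-s'|/\delta$, and Lemma 2.1 gives $\delta|\operatorname{tr}(M^2D)|=O(\varepsilon^2)$. By (5),
$$|s-s'|\ge g:=c'(\delta^{\tau+1}/\varepsilon^2)^{1/\tau}.$$

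Thus $Z_p$ meets any interval shorter than $g$ in a set of diameter at most $2\varepsilon$. Its measure is therefore
$$O(\varepsilon+\varepsilon/g)=O\big(u^\alpha+u^{(\alpha(\tau+2)-\tau-1)/\tau}\big).$$
This is summable over $p$, and the Borel–Cantelli lemma finishes the proof. ∎

## 5 Integer matrices that preserve a flag

The reformulation in [13] uses the fact that stability is easy to enforce once the Schur vectors are fixed. To use this fact for rounding, we move the Schur vectors slightly, so that the associated space of block triangular matrices has a basis of small integer matrices.

A *flag of type* $\mathbf d=(d_1,\dots,d_\ell)$ is a chain $\mathcal F$ of subspaces
$$0=F_0\subset F_1\subset\dots\subset F_\ell=\mathbb R^n,\qquad \dim F_i/F_{i-1}=d_i.$$
Let $\mathcal T(\mathcal F)$ be the space of real matrices leaving every $F_i$ invariant. For the coordinate flag, this is the space $\mathcal T_{\mathbf d}$ of block upper triangular matrices.

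The *gap* between two subspaces of equal dimension is the spectral norm of the difference of their orthogonal projectors. For flags of the same type we take the maximum over $i$. We use two standard facts. An injective linear map increases gaps by at most its condition number. Two flags at a small gap $\varepsilon$ are related by an orthogonal matrix $I+O(\varepsilon)$.

Call a type *admissible* if it is empty, $(1)$, $(2)$ or $(1,2)$, or if it has the form $(k,\mathbf d',k)$ with $k\in\{1,2\}$ and $\mathbf d'$ admissible. Any list of ones and twos has an admissible ordering.

In this section $R$ is sufficiently large in terms of $n$, and all implied constants depend only on $n$. Put
$$L=\lceil\sqrt{\log R}\,\rceil,\qquad\psi=L^L=R^{o(1)}.$$
We write $a\lesssim b$ if $a\le\psi^Cb$ for some $C=C(n)$. Note that $R^{1/L}\le e^L\lesssim1$.

We need three facts from the geometry of numbers.

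- **(G1)** A lattice $\Gamma$ of rank at most $n$ has a basis whose lengths have product $O(\operatorname{covol}\Gamma)$ [4].
- **(G2)** The covering radius of the dual lattice $\Gamma^*$, multiplied by the length of a shortest non-zero vector of $\Gamma$, is $O(1)$ [1].
- **(G3)** For a rational subspace $F$, the lattices $\mathbb Z^n\cap F$ and $\mathbb Z^n\cap F^\perp$ have the same covolume [15].

### 5.1 The two ends of the flag

We treat the first and last blocks together, an order suggested by Kostant's cascade of orthogonal roots [11]. The aim is to leave a well-conditioned lattice between them, so that the construction can be repeated.

Let $U,Y\in\mathbb R^{n\times k}$ be such that $[\,U\ \ Y\,]$ has orthonormal columns. Put $\Delta=I+(R-1)YY^\top$. For $V\in\mathbb Z^{n\times k}$ define
$$\mathcal A(V)=\{z\in\mathbb Z^n:\ |\Delta(z-V\theta)|\le1\text{ for some }\theta\in[0,1]^k\}.$$

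**Lemma 5.1.** *There is $V\in\mathbb Z^{n\times k}$ with $\|V-RU\|=O(L)$ and $\#\mathcal A(V)\lesssim1$.*

*Proof.* Round $RU$ and $(n+1)Y$ entrywise to integer matrices $V_0$ and $V_*$. Then $H_0=Y^\top V_0$ is $O(1)$, and $H_1=Y^\top V_*$ satisfies $\|H_1^{-1}\|_2\le1$. We show that one of the matrices
$$V_\kappa=V_0+\kappa V_*,\qquad\kappa=1,\dots,L,$$
has the required property.

Let $z\in\mathcal A(V_\kappa)$. Then $z=V_\kappa\theta+x$ with $|x|\le1$ and $|Y^\top x|\le1/R$. Hence
$$z=RU\theta+O(L),\qquad RY^\top z=R(H_0+\kappa H_1)\theta+O(1).$$
Define $\Phi=UH_1^{-1}(RY^\top-H_0U^\top)$, which does not depend on $\kappa$. The two estimates give
$$\Phi z=\kappa RU\theta+O(L)=\kappa z+O(L^2).\tag{6}$$

So the sets $\mathcal A(V_\kappa)$ consist of approximate eigenvectors of one matrix, for distinct eigenvalues. We now use a counting version of the independence of eigenspaces. To a tuple $(z_1,\dots,z_L)\in\prod_\kappa\mathcal A(V_\kappa)$, associate the integer vectors
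$$s_j=\sum_{\kappa=1}^L\kappa^jz_\kappa,\qquad j=0,\dots,L-1.$$
They determine the tuple, because the Vandermonde matrix is invertible.

We have $|s_0|=O(LR)$. By (6), $|s_{j+1}-\Phi s_j|=O(L^{L+1})$ for $j\le L-2$. Counting the choices for $s_0,s_1,\dots$ in turn gives
$$\prod_{\kappa=1}^L\#\mathcal A(V_\kappa)\le(CLR)^n\,(CL^{L+1})^{n(L-1)}.$$
The smallest factor on the left is at most $(CLR)^{n/L}(CL^{L+1})^n\lesssim1$. ∎

**Lemma 5.2.** *There are $V,W\in\mathbb Z^{n\times k}$ of rank $k$ with the following properties.*

1. *$W^\top V=0$ and $\|V\|,\|W\|\lesssim R$.*
2. *The gap between $\operatorname{ran}V$ and $\operatorname{ran}U$, and the gap between $\operatorname{ran}W$ and $\operatorname{ran}Y$, are $\lesssim1/R$.*
3. *Let $\Pi$ be the orthogonal projector onto $\mathcal M=\ker V^\top\cap\ker W^\top$. If $n>2k$, the lattice $\Gamma=\Pi(\mathbb Z^n\cap\ker W^\top)$ has a basis matrix with condition number $\lesssim1$.*

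*Proof.* Take $V$ from Lemma 5.1. Its singular values lie in $[R/2,2R]$, and its range is at gap $O(L/R)$ from $\operatorname{ran}U$.

The bound on $\#\mathcal A(V)$ has two consequences. First, the index $\iota$ of $V\mathbb Z^k$ in $\mathbb Z^n\cap\operatorname{ran}V$ is $\lesssim1$, since every coset meets $\mathcal A(V)$. Second,
$$|\Delta(z-V\theta)|\gtrsim1\qquad(z\in\mathbb Z^n\setminus\operatorname{ran}V,\ \theta\in\mathbb R^k).\tag{7}$$
Indeed, the vectors $jz-V\lfloor j\theta\rfloor$, for integers $0\le j\le1/|\Delta(z-V\theta)|$, are distinct elements of $\mathcal A(V)$.

*Construction of $W$.* Project $\Delta\mathbb Z^n$ orthogonally onto $(\operatorname{ran}\Delta V)^\perp$. By (7), the non-zero vectors of the resulting lattice have length $\gtrsim1$. Its dual is $\Delta^{-1}(\mathbb Z^n\cap\ker V^\top)$, which has covering radius $\lesssim1$ by (G2).

Consequently there is $b$, with $1\le b\lesssim1$, that has the following property. Any real $n\times k$ matrix with columns in $\ker V^\top$ can be turned into an integer matrix with columns in $\ker V^\top$ by adding some $\Delta E$ with $\|E\|\le b$.

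Let $\hat Y=Y+O(L/R)$ be the orthogonal projection of $Y$ onto $\ker V^\top$. Applying the property to $2bR\hat Y$ gives an integer matrix
$$W=2bR\hat Y+\Delta E=Y\big(2bR\,I+(R-1)Y^\top E\big)+O(bL)$$
with $W^\top V=0$. The $k\times k$ factor in parentheses has singular values in $[bR,3bR]$. This proves parts 1 and 2.

*The lattice $\Gamma$.* By (G3),
$$\operatorname{covol}\Gamma=\frac{\operatorname{covol}(\mathbb Z^n\cap\operatorname{ran}W)}{\operatorname{covol}(\mathbb Z^n\cap\operatorname{ran}V)}\le\iota\sqrt{\frac{\det W^\top W}{\det V^\top V}}\lesssim1.$$
A non-zero $x\in\Gamma$ has the form $z-V\theta$ with $z$ as in (7). It is orthogonal to $\operatorname{ran}W$, so part 2 gives $|Y^\top x|\lesssim|x|/R$. Hence $|\Delta x|\lesssim|x|$, and (7) yields $|x|\gtrsim1$.

Take a basis as in (G1). Its vectors have lengths $\gtrsim1$ with product $\lesssim1$. So each length is $\lesssim1$, and $\operatorname{covol}\Gamma\gtrsim1$. The singular values of the basis matrix are therefore $\lesssim1$ and have product $\gtrsim1$. This proves part 3. ∎

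### 5.2 The whole flag

**Theorem 5.3.** *Let $\mathcal F$ be a flag of admissible type in $\mathbb R^n$, and let $R\ge R_0(n)$. There is a flag $\mathcal G$ of the same type, at gap $\lesssim1/R$ from $\mathcal F$, such that $\mathcal T(\mathcal G)$ is spanned over $\mathbb R$ by integer matrices of norm $\lesssim R$.*

*Proof.* We use induction on the type. There is nothing to prove for the empty type, $(1)$ or $(2)$.

For type $(1,2)$, round a vector of length $R$ in $F_1$ to $v\in\mathbb Z^3$, and set $G_1=\mathbb Rv$. The space $v^\perp$ is spanned by $(v_2,-v_1,0)$, $(v_3,0,-v_1)$ and $(0,v_3,-v_2)$. So $\mathcal T(\mathcal G)$ is spanned by $I$ and by the matrices having one of these vectors as one row and zeros elsewhere.

Now let the type be $(k,\mathbf d',k)$. Apply Lemma 5.2 with $\operatorname{ran}U=F_1$ and $\operatorname{ran}Y=F_{\ell-1}^\perp$. After moving $\mathcal F$ by an orthogonal matrix at distance $\lesssim1/R$ from $I$, we may assume that $F_1=\operatorname{ran}V$ and $F_{\ell-1}=\ker W^\top$.

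Let $P:\mathbb R^{n-2k}\to\mathcal M$ be the basis matrix of $\Gamma$. The spaces $P^{-1}(F_{i+1}\cap\mathcal M)$ form a flag of type $\mathbf d'$. Let $\mathcal G'$ be its approximation given by the induction hypothesis, and define
$$G_{i+1}=\operatorname{ran}V\oplus PG'_i\qquad(0\le i\le\ell-2).$$
Since $P$ has condition number $\lesssim1$, the gap between $\mathcal F$ and $\mathcal G$ is $\lesssim1/R$. If $n=2k$, we simply take $G_1=\operatorname{ran}V$.

Elements of $\mathcal T(\mathcal G)$ are block upper triangular with respect to the orthogonal decomposition $\operatorname{ran}V\oplus\mathcal M\oplus\operatorname{ran}W$. Those whose middle diagonal block vanishes are exactly the matrices
$$V\xi^\top+\zeta W^\top,\qquad\xi,\zeta\in\mathbb R^{n\times k}.\tag{8}$$
This subspace is spanned by integer matrices of norm $\lesssim R$.

It remains to realize the middle blocks $PZP^{-1}$, where $Z$ runs through the integer spanning set of $\mathcal T(\mathcal G')$. Choose a basis of $\mathbb Z^n$ in three stages. Start with a basis of $\mathbb Z^n\cap\operatorname{ran}V$. Add vectors of $\mathbb Z^n\cap\ker W^\top$ that project to the columns of $P$, which gives a basis of $\mathbb Z^n\cap\ker W^\top$. Then extend to a basis of $\mathbb Z^n$.

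Let $X$ act as $\operatorname{diag}(0,Z,0)$ in this basis. It is an integer matrix in $\mathcal T(\mathcal G)$ with middle block $PZP^{-1}$, so $\|\Pi X\Pi\|\lesssim R$. The difference $X-\Pi X\Pi$ has the form (8). Round $\xi$ and $\zeta$ to integer matrices, and subtract the corresponding matrix (8) from $X$. The result is an integer matrix in $\mathcal T(\mathcal G)$ with the same middle block and with norm $\lesssim R$. ∎

## 6 Rounding a stable matrix

We first make the triangular factor insensitive to perturbations that respect its block structure.

**Lemma 6.1.** *Assume (U), and let $\rho>0$. There are $C,\varepsilon_0>0$, depending only on $\Omega$ and $\rho$, with the following property. For $B\in S(\Omega,n)$ with $\|B\|\le\rho$ and $0<\varepsilon\le\varepsilon_0$, there are an admissible type $\mathbf d$, an orthogonal $Q$ and $T\in\mathcal T_{\mathbf d}$ such that:*

1. *$\|B-QTQ^\top\|\le Cn\varepsilon$;*
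2. *$T+E$ is $\Omega$-stable for every $E\in\mathcal T_{\mathbf d}$ with $\max_{i,j}|E_{ij}|\le\varepsilon$.*

*Proof.* Let $[\omega_0-w,\omega_0+w]\subseteq\Omega\cap\mathbb R$ with $w>0$, and put $\varepsilon_0=w/2$.

The blocks of a real Schur form can be placed in any order [8, Theorem 2.3.4], so we take one of admissible type. By a further orthogonal similarity [13, Lemma 5.1], each $2\times2$ block can be written as
$$\begin{bmatrix}a&\beta\\-\gamma&a\end{bmatrix},\qquad\beta,\gamma>0.$$
If some $\beta$ or $\gamma$ is at most $6\varepsilon$, replace it by zero. The eigenvalues $a\pm\mathrm i\sqrt{\beta\gamma}$ become $a,a$, which lie in $\Omega$ by convexity. Then start again with a Schur form of the new matrix. Each round removes a non-real pair, so there are at most $n/2$ rounds. We end with a Schur form $T_0$ in which all $\beta,\gamma$ exceed $6\varepsilon$.

Put $\sigma=\varepsilon/w\le1/2$. Obtain $T$ from $(1-\sigma)T_0+\sigma\omega_0I$ by reducing by $\varepsilon$ the moduli of the off-diagonal entries of each $2\times2$ diagonal block. Summing all the changes gives part 1.

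A $2\times2$ diagonal block of $T+E$ has eigenvalues $(1-\sigma)a+\sigma\omega_0+x\pm\mathrm iy$. With indices taken within the block, $x=(E_{11}+E_{22})/2$ and
$$y^2=\big((1-\sigma)\beta-\varepsilon+E_{12}\big)\big((1-\sigma)\gamma-\varepsilon-E_{21}\big)-\tfrac14(E_{11}-E_{22})^2.$$
The two factors lie in $[\varepsilon,(1-\sigma)\beta]$ and $[\varepsilon,(1-\sigma)\gamma]$. Hence $0\le y^2\le(1-\sigma)^2\beta\gamma$. Since $|x|\le\sigma w$, the eigenvalues
$$(1-\sigma)\Big(a\pm\frac{\mathrm iy}{1-\sigma}\Big)+\sigma\Big(\omega_0+\frac x\sigma\Big)$$
are convex combinations of points of $\Omega$. The same formula with $y=0$ handles the $1\times1$ blocks. ∎

For the rest of the section, fix an integer $a$ with $2^a>\rho+1$ and put $\delta=2^au$. Every matrix in $\delta\mathbb Z^{n\times n}$ of norm at most $\rho+1$ is a machine matrix.

### 6.1 Fixed size

**Theorem 6.2.** *Assume (U), and fix $n$ and $\rho$. There are $C$ and $p_0$ such that every $B\in S(\Omega,n)$ with $\|B\|\le\rho$ satisfies*
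$$r_p(B)\le\sqrt u\,\exp(C\sqrt p\,\log p)=u^{1/2-o(1)}\qquad(p\ge p_0).$$

*Proof.* Put $R=\delta^{-1/2}$, so that $1/R=\delta R=\sqrt\delta$. Let $\varepsilon=\psi^{C_1}\sqrt\delta$, where $C_1=C_1(n)$ is large enough to absorb the factors in Theorem 5.3. Apply Lemma 6.1 with this $\varepsilon$ to obtain $\mathbf d$, $Q$ and $T$.

Apply Theorem 5.3 to the flag of type $\mathbf d$ defined by the columns of $Q$. It gives an orthogonal $\tilde Q$ with $\|\tilde Q-Q\|\le\varepsilon$ such that $\tilde Q\mathcal T_{\mathbf d}\tilde Q^\top$ has a basis of integer matrices of norm $\lesssim R$.

Expand $\tilde QT\tilde Q^\top$ in this basis and round the coefficients to multiples of $\delta$. This produces
$$X=\tilde Q(T+E)\tilde Q^\top\in\delta\mathbb Z^{n\times n},\qquad E\in\mathcal T_{\mathbf d},\quad\|E\|\le\varepsilon.$$
By Lemma 6.1, $X$ is $\Omega$-stable and $\|X-B\|=O(\varepsilon)$. For large $p$ it is therefore a machine matrix. Finally, $\log\psi=O(\sqrt p\log p)$. ∎

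Together with Theorem 3.2, this determines the exponent.

**Corollary 6.3.** *Assume (L), (U) and $n\ge3$, or assume $\Omega=\mathbb R$ and $n\ge4$. For every sufficiently large fixed $\rho$,*
$$\sup\{r_p(B):B\in S(\Omega,n),\ \|B\|\le\rho\}=u^{1/2+o(1)}\qquad(p\to\infty).$$
*In the first case, the supremum of $e_p(A)$ over machine matrices with $\|A\|\le\rho$ is also $u^{1/2+o(1)}$.*

*Proof.* Only the upper bound for $e_p$ remains. If $B$ is a minimizer for $A$, then $e_p(A)\le r_p(B)$, and bounded inputs have bounded minimizers. ∎

### 6.2 Growing size

Theorem 6.2 does not control the dependence on $n$. A direct construction gives polynomial dependence, at the price of a smaller exponent.

**Proposition 6.4.** *Assume (U). There are $c,C>0$, depending only on $\Omega$ and $\rho$, such that $r_p(B)\le Cn^3u^{1/13}$ whenever $B\in S(\Omega,n)$, $\|B\|\le\rho$ and $n^3u^{1/13}\le c$.*

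*Proof.* In this proof, implied constants do not depend on $n$. Let $h$ be the least power of two with $h^{13}\ge\delta$. Apply Lemma 6.1 with $\varepsilon=h$, and round $T$ entrywise to a stable $\tilde T\in h\mathbb Z^{n\times n}$.

A plane rotation is a product of two reflections. The real canonical form of $Q$ therefore gives $Q=(I-2\Pi_1)(I-2\Pi_2)$ with orthogonal projectors $\Pi_1,\Pi_2$.

Consider one such projector $\Pi\ne0,I$. Choosing a square submatrix of maximal volume in a basis of its range, we can write, after permuting coordinates,
$$\Pi=\begin{bmatrix}I\\Y\end{bmatrix}\begin{bmatrix}I-ZY&Z\end{bmatrix},\qquad|Y_{ij}|\le1,\quad\|Z\|_2\le1.$$
Here the second factor is the first block row of $\Pi$. The right-hand side is idempotent for all $Y$ and $Z$. Rounding their entries to multiples of $h$ gives an idempotent $\tilde\Pi\in h^3\mathbb Z^{n\times n}$ with $\|\tilde\Pi-\Pi\|_2=O(n^3h)$. Projectors equal to $0$ or $I$ are left unchanged.

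Put $P=(I-2\tilde\Pi_1)(I-2\tilde\Pi_2)$. Its inverse is the product in the opposite order. Both matrices lie in $h^6\mathbb Z^{n\times n}$, and they are within $O(n^3h)$ of $Q$ and $Q^\top$ in the spectral norm. Thus
$$X=P\tilde TP^{-1}\in h^{13}\mathbb Z^{n\times n}\subseteq\delta\mathbb Z^{n\times n}$$
is stable, and $\|X-B\|=O(n^3h)$. It is a machine matrix if $c$ is small enough. ∎

In particular, $O(\log(n/\varepsilon))$ digits suffice for an exactly stable approximation with small error $\varepsilon$. The estimate based on shifting asks for about $n\log_2(1/\varepsilon)$ digits.

## 7 Conclusions

For real Hurwitz and Schur stability with $n\ge3$, the factored output of [13] cannot be replaced by an exactly stable matrix in the same precision without a loss of accuracy. Asymptotically, for fixed $n$, the worst-case loss is half of the digits. The obstruction lies in the set of representable matrices, so it applies to every algorithm. Longer Jordan blocks do not make the exponent worse.

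Theorem 6.2 is asymptotic, and we do not claim that its construction is useful in double precision. We do not know whether the factor $\exp(C\sqrt p\log p)$ can be removed, or whether the exponent $1/2$ can be approached with constants polynomial in $n$. The exact exponent for almost every input in $\mathcal U_0$ is also open. For $\Omega_H$ and $\Omega_S$, our results place it between $1/2$ and $1-1/n^2$. For background on the notions of numerical stability used here, see [7].
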